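\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{The Worst-Case Signalling Cost of Relay Power Allocation When Users Can Opt Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One price is enough to share a relay's power among users with concave utilities. The option of transmitting directly replaces each utility by the larger of a concave function and zero. We determine what this option costs in signalling, in the worst case. Consider $I$ users with Lipschitz utilities of this form, a fixed number $K$ of relays, and a small additive efficiency loss $\eps$, where $I\ge\eps^{-\alpha}$ for a fixed $\alpha>0$. Every deterministic protocol, and every auction whose equilibria exist and all meet the target, needs $\Omega(I\eps^{-K/2})$ bits. Simply uploading quantized utilities matches this bound within a factor $O(\log I)$. Without the option, an equilibrium takes only $O(I\log(1/\eps))$ bits. For one relay and $I\ge4$, the worst-case number of prices needed to certify exact efficiency is exactly $\binom{I+1}{\lfloor I/2\rfloor+1}$. When utilities are the amplify-and-forward rate increases themselves, with $I\ge5$ fixed and channels in a suitable compact range, $(3I-12)\log_2(1/\eps)-O(1)$ bits are necessary. Reporting all the channel gains takes $3I\log_2(1/\eps)+O(1)$ bits.
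\end{abstract}

\section{Introduction}

In cooperative transmission, a relay spends its own power to raise the rates of other nodes \cite{Laneman}. When several users compete for this power, pricing is the standard alternative to collecting all their data at one controller. In \cite{Kelly}, a price per link is shown to support the optimum for concave utilities. The papers \cite{Lee,Hande} study pricing for sigmoidal utilities, where it can fail. In \cite{HHCP,JSAC,Multi}, Huang, Han, Chiang and Poor propose share auctions for relay power in order to avoid the signalling of centralized control. Their users may decline the relay and transmit directly, so the rate increase is not concave. Their power auction is proved efficient on a slightly reduced power budget under low-SNR and continuity conditions, and it reaches $95\%$ of the optimum on average in a two-user simulation.

That work leaves the general problem open, and we ask two questions about it. 1) Can any distributed mechanism guarantee near-efficiency with much less signalling than centralized control? 2) When one price does not support the efficient allocation, how many prices are needed?

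For the first question, the answer is no as soon as the number of users is at least a fixed power of $1/\eps$. With a fixed number $K$ of relays and Lipschitz utilities, guaranteeing a small loss $\eps$ takes $\Omega(\eps^{-K/2})$ bits per user (Theorem~\ref{th:main}). Up to a factor $O(\log I)$, this is the cost of uploading the entire utility function. The bound permits arbitrary bids, any number of rounds, unlimited computation and fully cooperative users. It holds even if only a vanishing fraction of the users have an outside option.

For the second question, we find the exact worst-case number for one relay and $I\ge4$ users. It is of order $2^I/\sqrt I$, so nearly a separate market for every set of users is required (Theorem~\ref{th:prices}). No other message format does better by more than a constant factor at very high accuracy (Theorem~\ref{th:fine}). Finally, we treat the three-parameter rate functions of \cite{HHCP}. As $\eps\to0$, the possible worst-case saving over reporting all channel gains is at most the reports of four users (Theorem~\ref{th:af}).

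The closest earlier work concerns the size of message spaces. In \cite{MR}, competitive prices are shown to be informationally minimal in convex economies. In \cite{Cal}, finite-dimensional messages are shown to be insufficient under increasing returns. In \cite{NS}, Nisan and Segal obtain bounds for indivisible and homogeneous goods, and we use their model. The hard instances in \cite{Cal,NS} exploit a rich supply of non-concavities within a single agent, whereas our users have just one binary choice each. The failure of prices under fixed costs is discussed in \cite{Scarf}. For general mixed-integer convex programs with $I$ integer variables, certificates with up to $2^I$ points and exponential first-order oracle bounds are known \cite{BOW,Basu}. Our problem is separable, has one constraint per relay, and allows arbitrary messages. We know of no earlier tight bounds for it.

Our main tool is a folding construction that makes many sets of users tie for the optimum, each at its own price. Its recursion is in the spirit of \cite{KM,Car}. We also borrow the chain argument of \cite{dB,Erdos} and the counting of product sets used in \cite{AMS}.

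Section~\ref{sec:model} sets up the model and the objectives. Section~\ref{sec:limits} states and discusses the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{System Model and Network Objectives}\label{sec:model}

\subsection{System Model}

We start from the amplify-and-forward (AF) network of \cite{HHCP}, with one relay and $I$ users. A user's channel state consists of its source--destination, source--relay and relay--destination SNRs $(\Gamma_{sd},\Gamma_{sr},\Gamma_{rd})$, the last taken at full relay power. We measure rates in units of $W/(2\ln2)$ bit/s, where $W$ is the bandwidth. Direct transmission gives $R_d=2\ln(1+\Gamma_{sd})$. Cooperation with a share $x\in[0,1]$ of the relay's power gives
\begin{equation}
R_c(x)=\ln\Big(1+\Gamma_{sd}+\frac{\Gamma_{sr}\Gamma_{rd}\,x}{1+\Gamma_{sr}+\Gamma_{rd}\,x}\Big).
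\end{equation}
A user with a concave nondecreasing utility $U$ of rate chooses the better mode. Its \emph{gain} is $v(x)=\max\{u(x),0\}$, where
\begin{equation}\label{eq:af}
u(x)=U(R_c(x))-U(R_d).
\end{equation}
The model of \cite{HHCP} is the case $U(R)=R$.

More generally, let there be $K$ relays, each with unit power. Let $\U_K$ be the set of concave nondecreasing functions $u:[0,1]^K\to\mathbb R$ that are $1$-Lipschitz in each coordinate and satisfy $-K\le u(0)\le0$. User $i$ privately knows $u_i\in\U_K$ and has gain $v_i=\max\{u_i,0\}$. If $u_i(0)=0$, then $v_i$ is concave, and we say that the user has no outside option. An allocation $(x_1,\dots,x_I)$ is feasible if $x_i\ge0$ and $\sum_ix_i\le\mathbf 1$.

\subsection{Network Objectives: Efficiency and Overhead}

Let $V^*$ be the maximum of $\sum_iv_i(x_i)$ over feasible allocations. An allocation is \emph{$\eps$-efficient} if its total gain is at least $V^*-\eps$. Since $V^*\le K$, our lower bounds also apply to mechanisms that guarantee a fraction $1-\eps/K$ of $V^*$.

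\begin{definition}
A \emph{mechanism} consists of a finite set $\mathcal M$ of messages, a feasible allocation for each message, and sets $\mu_i(u_i)\subseteq\mathcal M$ of messages that user $i$ accepts. It is \emph{$\eps$-efficient} if, at every profile of utilities, some message is accepted by all users and every such message gives an $\eps$-efficient allocation. Its \emph{overhead} is $\log_2|\mathcal M|$. We write $B_K(I,\eps)$ for the least overhead of an $\eps$-efficient mechanism on $\U_K$.
\end{definition}

In an auction, the message lists the bids and prices, and a user accepts it if its own bid is a best response. The overhead then counts only the equilibrium, not the iterations that find it. In a deterministic interactive protocol, the message is the transcript, and a user accepts it if it is consistent with that user's data. A lower bound on $B_K$ therefore covers both cases.

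For a set $S$ of users, let $V(S)$ be the maximum of $\sum_{i\in S}u_i(x_i)$ over feasible allocations. For a price vector $\pi\in[0,1]^K$, define the \emph{surplus} $\phi_i$ and the dual bound $F_S$ by
\begin{align}
\phi_i(\pi)&=\max_{x\in[0,1]^K}\{u_i(x)-\pi\cdot x\},\\
F_S(\pi)&=\pi\cdot\mathbf 1+\sum_{i\in S}\phi_i(\pi).
\end{align}
Each $\phi_i$ is convex and nonincreasing, and $\phi_i(\mathbf 1)=u_i(0)$. Lagrange duality gives
\begin{equation}\label{eq:dual}
V^*=\max_SV(S),\qquad V(S)=\min_{\pi\in[0,1]^K}F_S(\pi).
\end{equation}
Prices above $1$ are not needed, because raising a price beyond $1$ changes no surplus.

\section{Limits of Distributed Allocation}\label{sec:limits}

\subsection{Approximate Efficiency}

\begin{theorem}\label{th:main}
Fix $K\ge1$ and $\alpha>0$. There are $c_1,c_2,\eps_0>0$ such that, for all $\eps\le\eps_0$ and $I\ge\eps^{-\alpha}$,
\begin{equation}
c_1I\eps^{-K/2}\le B_K(I,\eps)\le c_2I\eps^{-K/2}\log I.
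\end{equation}
The upper bound is achieved by one round in which each user uploads a quantized utility. The lower bound holds even if only $O(\eps^{-\alpha/2})$ users have an outside option. If no user has one, overhead $O(I\log(1/\eps))$ suffices.
\end{theorem}

In the hard networks, a few users with outside options can be admitted in about $\eps^{-K/2}$ different combinations. The combinations are almost equally good, and each leads to different prices. To choose among them, the relays must learn the surplus of the remaining users at all of these prices. Those users have ordinary concave gains, yet they must reveal essentially their whole utility functions.

Randomization does not remove the dependence on $\eps$. Under the same assumptions, a randomized protocol that is $\eps$-efficient with probability $2/3$ on every profile needs $\Omega(\eps^{-K/2})$ bits in total (Appendix~\ref{app:main}). We do not claim the factor $I$ in that case.

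\subsection{Exact Efficiency}

From now on $K=1$. By (\ref{eq:dual}), one can prove that an allocation is efficient by giving, for each set of users, a price that rules out any improvement by that set.

\begin{definition}
A set $\Pi\subseteq[0,1]$ of prices is a \emph{certificate} if for every set $S$ of users there is $\pi\in\Pi$ with $F_S(\pi)\le V^*$.
\end{definition}

A certificate with one price is exactly a competitive equilibrium price, which is what the power auction of \cite{HHCP} seeks.

\begin{theorem}\label{th:prices}
Let $I\ge4$ and
\begin{equation}
N_I=\binom{I+1}{\lfloor I/2\rfloor+1}.
\end{equation}
Every profile in $\U_1$ has a certificate with at most $N_I$ prices, and some profile has no smaller certificate.
\end{theorem}

The saving over $2^I$ comes from the threshold structure of the decision to relay. Each user's surplus is positive exactly below one threshold price. These thresholds order the users, and the order prevents certain triples of nested sets from all needing their own prices.

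The next result shows that exchanging surpluses at these prices is an optimal way to verify efficiency at very high accuracy.

\begin{theorem}\label{th:fine}
For $I\ge6$ and $\eps\le I^{-8I}$,
\begin{equation}
B_1(I,\eps)=\Theta\big(\sqrt I\,2^I\log(1/\eps)\big),
\end{equation}
with absolute constants.
\end{theorem}

\subsection{Amplify-and-Forward Channels}

The single-relay lower bounds apply to AF networks in which the utility of rate is private.

\begin{proposition}\label{pr:af}
A mechanism that is $\eps$-efficient for all utilities in $\U_1$ of the form (\ref{eq:af}) has overhead at least $B_1(I,2\eps)$.
\end{proposition}

When $U(R)=R$, three numbers describe a user, so the overhead is only logarithmic in $1/\eps$. Centralized control is again almost optimal.

\begin{theorem}\label{th:af}
Fix $I\ge5$ and let $u=R_c-R_d$ for every user. There is a compact set $\mathcal C\subset(0,\infty)^3$ such that, for channel states in $\mathcal C$ and $\eps\to0$, every $\eps$-efficient mechanism has overhead at least
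\begin{equation}
(3I-12)\log_2(1/\eps)-O(1).
\end{equation}
Reporting the quantized channel states has overhead $3I\log_2(1/\eps)+O(1)$. The $O(1)$ terms depend on $I$.
\end{theorem}

An equilibrium of a share auction consists of $I$ bids and one price. For $I\ge7$ we have $I+1<3I-12$. Hence no change in the allocation or payment rule can make all equilibria $\eps$-efficient on all these networks, if each of these numbers has $\log_2(1/\eps)+O(1)$ bits.

\section{Examples}\label{sec:ex}

Consider two users with $u(x)=\min\{x,0.6\}-0.3$, so that $\phi(\pi)=0.3-0.6\pi$. Below the price $1/2$ they demand $1.2$ units together, and above it both opt out. The efficient allocation gives each user half of the power, with $V^*=0.4$. For a single user, $F_S(\pi)=0.3+0.4\pi$, which is at most $V^*$ only for $\pi\le1/4$. For the pair, $F_S(\pi)=0.6-0.2\pi$, which is at most $V^*$ only for $\pi=1$. Two prices are thus necessary and sufficient.

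Table~\ref{tab} shows how the worst case grows. These figures do not conflict with the simulations in \cite{HHCP}, which measure average performance on particular topologies.

\begin{table}[h]
\centering
\caption{Worst-case number of prices}\label{tab}
\begin{tabular}{l|rrrr}
Users $I$ & 4 & 6 & 10 & 20\\ \hline
Prices $N_I$ & 10 & 35 & 462 & 352,716\\
Sets $2^I$ & 16 & 64 & 1,024 & 1,048,576
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

Letting users opt out removes the worst-case signalling advantage of markets. With polynomially many users in $1/\eps$ or more, no deterministic mechanism improves on uploading the utilities by more than a logarithmic factor. With one relay, exact efficiency can require exponentially many prices. Low-overhead relay auctions must therefore rely on restrictions or distributional assumptions, or accept a larger loss. The factor $\log I$ in Theorem~\ref{th:main} and the exact cost of randomized protocols remain open.

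\appendices

\section{Constructing Ties}

We specify users by their surplus functions.

\begin{lemma}\label{lem:conj}
Let $\phi:[0,1]^K\to\mathbb R$ be convex, nonincreasing and $1$-Lipschitz in each coordinate, with $-K\le\phi(\mathbf 1)\le0$. Then $\phi$ is the surplus of some $u\in\U_K$.
\end{lemma}

\begin{IEEEproof}
Put $u(x)=\min_{\pi\in[0,1]^K}\{\phi(\pi)+\pi\cdot x\}$. Then $u(0)=\phi(\mathbf 1)$ and $u\in\U_K$. We have $u(x)-\pi\cdot x\le\phi(\pi)$, with equality when $-x$ is a subgradient of $\phi$ at $\pi$. For interior $\pi$ such an $x$ exists in $[0,1]^K$. Continuity covers the boundary.
\end{IEEEproof}

Fix integers $r\ge2$, $k\ge1$ and $d\ge0$. Let $\mathcal N$ be a finite set containing $d$ disjoint \emph{groups}, each with $r-1$ elements labelled $1,\dots,r-1$. Call $S\subseteq\mathcal N$ \emph{legal} if $|S|=k$ and $S$ meets each group at most once. Its \emph{address} in $\{0,\dots,r-1\}^d$ records the label it takes from each group, or $0$ if it takes none. Cut $[0,1]$ into $M=r^d$ equal \emph{cells}, and put $\Lambda=(4k)^dM^2$.

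\begin{lemma}[Folding]\label{lem:fold}
There are convex functions $\psi_i:[0,1]\to\mathbb R$, $i\in\mathcal N$, and a bijection from addresses to cells with the following properties.
\begin{enumerate}
\item[(a)] $|\psi_i|\le\Lambda$, and $\psi_i$ is $\Lambda$-Lipschitz.
\item[(b)] $\psi_i''=2M^2$ inside each cell.
\item[(c)] Let $S$ be legal, and let $c(S)$ be the cell of its address, with midpoint $t_S$. On $c(S)$,
\[
\sum_{i\in S}\psi_i(t)=kM^2(t-t_S)^2.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use induction on $d$. For $d=0$, take $\psi_i(t)=(t-1/2)^2$.

Suppose that $\psi_i$, $M$ and $\Lambda$ work for $d$ groups, and add one group. For $0\le a<r$, call $[a/r,(a+1)/r]$ the $a$th piece. On it, let $\tau(t)=rt-a$ if $a$ is even, and $\tau(t)=a+1-rt$ if $a$ is odd. Thus $\tau$ is continuous and maps each piece onto $[0,1]$. Put
\[
h(t)=r\sum_{a=1}^{r-1}|t-a/r|,
\]
and let $\ell_a$ be the affine function that equals $h$ on the $a$th piece. Let $a(i)$ be the label of $i$ if $i$ is in the new group, and $0$ otherwise. Define
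\begin{equation}
\tilde\psi_i=\psi_i\circ\tau+\Lambda(h-\ell_0)+k\Lambda(\ell_0-\ell_{a(i)}).
\end{equation}

This function is convex on each piece. Between two pieces, the slope of $\psi_i\circ\tau$ falls by at most $2r\Lambda$, while the slope of $\Lambda h$ rises by $2r\Lambda$. Hence $\tilde\psi_i$ is convex.

Each of $h-\ell_0$ and $\ell_0-\ell_a$ has a zero in $[0,1]$ and slope at most $2r(r-1)$ in absolute value. So $\tilde\psi_i$ and its slope are bounded in absolute value by
\[
r\Lambda+2r(r-1)(k+1)\Lambda\le4kr^2\Lambda.
\]
This is (a) for $d+1$ groups. Composition with $\tau$ multiplies second derivatives by $r^2$, which gives (b).

If $S$ is legal and its new address digit is $a$, then
\[
\sum_{i\in S}\tilde\psi_i=\sum_{i\in S}\psi_i\circ\tau+k\Lambda(h-\ell_a).
\]
The last term vanishes on the $a$th piece. Assign to the new address the cell of that piece which $\tau$ maps onto the cell of the old address. This gives (c).
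\end{IEEEproof}

For a cell $c$ with midpoint $t_c$, define the bump
\[
b_c(t)=\big(1-4M^2(t-t_c)^2\big)^2
\]
on $c$, and $b_c=0$ elsewhere. It is $C^1$, with $0\le b_c\le1$ and $|b_c'|\le4M$, and $|b_c''|\le32M^2$ inside $c$. Also $b_c(t_c)=1$ and $b_c'(t_c)=0$.

Choose weights $w_i\in(0,1/2]$ and a gap $g\in(0,1]$. Write $w(S)=\sum_{i\in S}w_i$, and put $\delta=g\min_iw_i/(10\Lambda)$. For numbers $\theta_{c,i}\in[-1,1]$, define
\begin{equation}\label{eq:phi}
\phi_i(\pi)=w_i\big(\tfrac12-\pi\big)+\delta\psi_i(\pi)+\frac{\delta}{16}\sum_c\theta_{c,i}b_c(\pi).
\end{equation}

\begin{lemma}\label{lem:tie}
Each $\phi_i$ in (\ref{eq:phi}) is the surplus of a user in $\U_1$. If $S$ is legal and $w(S)=1$, then
\[
V(S)=\frac12+\frac{\delta}{16}\sum_{i\in S}\theta_{c(S),i}.
\]
If $|w(S)-1|\ge g$, then $V(S)\le1/2-g/10$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:fold}(b) and the bound on $b_c''$, the function $\phi_i$ is convex inside each cell. The bumps add no kinks, so it is convex on $[0,1]$. The sum of the last two terms of (\ref{eq:phi}), and its slope, are at most $2\delta\Lambda\le gw_i/5$ in absolute value. Hence Lemma~\ref{lem:conj} applies.

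If $S$ is legal and $w(S)=1$, then the convex function $F_S$ is stationary at $t_S$, where it takes the stated value. If $D=|w(S)-1|\ge g$, then at $\pi=0$ or at $\pi=1$,
\[
F_S(\pi)\le\frac12-\frac D2+\frac{g(1+D)}5\le\frac12-\frac D{10}.
\]
Now use (\ref{eq:dual}).
\end{IEEEproof}

\section{From Ties to Bits}

\begin{lemma}\label{lem:count}
Consider profiles in $\U_K$ indexed by all arrays $\theta$ with $H$ columns, each having $n\ge2$ entries in $[-1,1]$. Suppose that each entry affects the utility of only one user, and that the entries of a column belong to distinct users. Let $\bar\theta_c$ be the mean of column $c$. Suppose that $V^*\ge V_0+\gamma\bar\theta_c$ for every $c$, where $\gamma>0$, and that $V^*=V_0$ when all means are zero. Then an $\eps$-efficient mechanism for these profiles has overhead at least
\begin{equation}\label{eq:count}
H(n-1)\log_2\frac{\gamma}{2e\eps}-I\log_2\big(e(1+K/\eps)\big).
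\end{equation}
\end{lemma}

\begin{IEEEproof}
Extend each message by a list of the users' gains, rounded down to multiples of $\eps/I$. Each user also checks its own entry. The gains sum to at most $K$, so the number of lists is at most
\[
\binom{I+\lfloor KI/\eps\rfloor}{I}\le\big(e(1+K/\eps)\big)^I.
\]
The arrays at which a given extended message is accepted form a product set over the users. On this set, $V^*$ varies by at most $2\eps$.

Call an array \emph{balanced} if all its column means are zero. Suppose that the product set contains a balanced array. Then every array in it has $\bar\theta_c\le\eta:=2\eps/\gamma$ for all $c$. Let $s_{c,l}$ be the supremum of entry $l$ of column $c$ over the set. The entries of a column vary independently, so $\sum_ls_{c,l}\le n\eta$.

Column $c$ of any balanced array in the set therefore lies in the simplex $\{y:y_l\le s_{c,l},\ \sum_ly_l=0\}$. In the first $n-1$ coordinates, this simplex has volume at most
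\[
(n\eta)^{n-1}/(n-1)!\le(e\eta)^{n-1}.
\]
In the same coordinates, the set of all zero-mean columns has volume at least $1$. Indeed, each successive entry has an interval of length at least $1$ available that keeps the partial sum in $[-1,1]$. Covering all balanced arrays thus takes at least $(e\eta)^{-H(n-1)}$ extended messages.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Constants in this appendix may depend on $K$ and $\alpha$.

\subsection{Lower Bound}

Put $d=\lceil1/\alpha\rceil$ and $k=d+1$. We choose $r$ below. Let $\mathcal N$ consist of the $d$ groups and one more element $0$. Put
\[
\omega_j=d2^d+2^{j-1},\qquad\omega=\sum_{j=1}^d\omega_j=d^22^d+2^d-1.
\]
Give element $0$ the weight $1/2$, give each member of group $j$ the weight $\omega_j/(2\omega)$, and set $g=1/(2\omega)$.

Call a set \emph{full} if it consists of $0$ and one member of each group. Full sets are legal and have weight $1$. No other set containing $0$ has weight $1$. To see this, note that fewer than $d$ of the numbers $\omega_j$, with repetition allowed, sum to less than $\omega$, and more than $d$ sum to more. With exactly $d$ of them, $d$ powers of two must sum to $2^d-1$, which forces the binary expansion. Every other set containing $0$ therefore has $|w(S)-1|\ge g$.

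Let $\phi_i$, $i\in\mathcal N$, be given by (\ref{eq:phi}) with no bumps. For each relay $\kappa$ and each $i\ne0$, create a user with surplus $\phi_i(\pi_\kappa)$. Call the remaining $n=I-Kd(r-1)$ users \emph{common}.

Let $c=(c_1,\dots,c_K)$ range over the $H=(r-1)^{dK}$ tuples of cells of full sets. Put $b_c(\pi)=\prod_\kappa b_{c_\kappa}(\pi_\kappa)$ and $\gamma=\delta/(16K)$. Common user $l$ has surplus
\begin{equation}\label{eq:common}
\frac1n\Big[\sum_\kappa\big(\phi_0(\pi_\kappa)-\phi_0(1)\big)+\gamma\sum_c\theta_{c,l}b_c(\pi)\Big],
\end{equation}
where $\theta_{c,l}\in[-1,1]$.

We check that this is a valid surplus. By Lemma~\ref{lem:fold}(b), the first sum remains convex after subtracting $\delta M^2\|\pi\|_2^2$. The second term in the bracket is $C^1$, and on each product of cells its Hessian has norm at most $32KM^2\gamma=2\delta M^2$. So (\ref{eq:common}) is convex. Its slopes lie in $[-1,0]$, as in Lemma~\ref{lem:tie}, and it vanishes at $\pi=\mathbf 1$. Lemma~\ref{lem:conj} applies and gives a user with no outside option.

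The common users have nonnegative surplus, so we may include all of them in the maximizing set in (\ref{eq:dual}). Hence $V^*$ is the maximum, over sets $S_1,\dots,S_K\subseteq\mathcal N$ containing $0$, of
\[
\min_\pi\Big[\sum_\kappa F_{S_\kappa}(\pi_\kappa)-K\phi_0(1)+\gamma\sum_c\bar\theta_cb_c(\pi)\Big].
\]
Put $V_0=K(1/2-\phi_0(1))$. If all $S_\kappa$ are full, the bracket is convex and stationary at $(t_{S_1},\dots,t_{S_K})$. Its minimum is then $V_0+\gamma\bar\theta_c$, with $c=(c(S_1),\dots,c(S_K))$. Otherwise, by Lemma~\ref{lem:tie}, its minimum is at most $V_0-g/10+\gamma<V_0-\gamma$. Therefore
\begin{equation}\label{eq:opt}
V^*=V_0+\gamma\max_c\bar\theta_c.
\end{equation}

The number $\gamma$ is a constant times $r^{-2d}$. Take the largest $r$ with $\gamma\ge4e\eps$. For small $\eps$ we have $r\ge2$, $r=\Theta(\eps^{-1/(2d)})$ and $H=\Theta(\eps^{-K/2})$. Only $Kd(r-1)=O(\eps^{-\alpha/2})$ users have an outside option, and $n\ge I/2$. Lemma~\ref{lem:count} gives overhead at least
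\[
H(n-1)-O(I\log(1/\eps))=\Omega(I\eps^{-K/2}).
\]

\subsection{Randomized Protocols}

Deciding whether two parties' subsets of an $H$-element set are disjoint needs $\Omega(H)$ bits, even with shared randomness and error probability $1/3$ \cite{KS}. Let each party simulate $\lfloor n/2\rfloor$ common users, whose entries are the indicator of that party's subset. If one common user is left over, give it zero entries.

By (\ref{eq:opt}), the value of $V^*$ for intersecting subsets exceeds every value for disjoint subsets by at least $\gamma/3>3\eps$. After running an $\eps$-efficient protocol, the parties exchange their users' total gains using $O(\log(1/\eps))$ bits, and so locate $V^*$ in an interval of length $2\eps$. This decides disjointness. The protocol must therefore use $\Omega(\eps^{-K/2})$ bits.

\subsection{Uploading the Utilities}

By Bronshtein's theorem \cite{Bron}, a uniformly bounded and uniformly Lipschitz family of concave functions on $[0,1]^K$ has an $\eta$-net in the supremum norm with $2^{O(\eta^{-K/2})}$ elements.

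Each user sends $u(0)$ to within $\eta/I$. For $j=0,\dots,\lceil\log_2I\rceil$, it also sends the index of a net element approximating $y\mapsto2^j(u(2^{-j}y)-u(0))$. This takes $O(\eta^{-K/2}\log I)$ bits.

To estimate $v(x)$, use the largest such $j$ with $\|x\|_\infty\le2^{-j}$. The error is at most $\eta(2\|x\|_\infty+2/I)$. Over a feasible allocation, these errors sum to at most $(2K+2)\eta$. An allocation whose estimated gain is within $\eta$ of the best estimate is thus $(4K+5)\eta$-efficient. Take $\eta=\eps/(4K+5)$.

\subsection{Price Lists}\label{app:list}

The following mechanism is used here and for Theorem~\ref{th:fine}. Take a grid of mesh $\zeta=1/\lceil(2K+2)I/\eps\rceil$. A message lists a feasible allocation, a set $\Pi$ of prices, and numbers $\tilde v_i$ and $\tilde\phi_i(\pi)$ for $\pi\in\Pi$, all on the grid. We allow only messages such that, for every $S$,
\begin{equation}\label{eq:test}
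\min_{\pi\in\Pi}\Big[\pi\cdot\mathbf 1+\sum_{i\in S}\tilde\phi_i(\pi)\Big]\le\sum_i\tilde v_i+\eps.
\end{equation}
User $i$ accepts if $\tilde v_i$ is its gain rounded down and each $\tilde\phi_i(\pi)$ is its surplus rounded up. By (\ref{eq:dual}), accepted messages are $\eps$-efficient.

Conversely, take an efficient allocation and a set of prices with $\min_\pi F_S(\pi)\le V^*$ for every $S$. Round the allocation down and the prices up. The total rounding error in (\ref{eq:test}) is at most $(KI+K+2I)\zeta\le\eps$, so we obtain an accepted message.

Without outside options, all surpluses are nonnegative, and one price minimizing $F_{\{1,\dots,I\}}$ suffices. The message then consists of this price and $K+2$ lists of $I$ nonnegative grid numbers, each with sum $O(1)$. Counting the lists as in Lemma~\ref{lem:count} gives overhead $O(I\log(1/\eps))$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:prices}}

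Put $k=\lfloor I/2\rfloor$, so that $N_I=\binom Ik+\binom I{k+1}$.

\subsection{Upper Bound}

Each set $J_S=\{\pi\in[0,1]:F_S(\pi)\le V^*\}$ is a nonempty closed interval. A certificate is a set of points meeting all of them. For finitely many closed intervals, the least number of such points equals the largest number of pairwise disjoint intervals. So let $\mathcal F$ be a family of sets with pairwise disjoint $J_S$. We show that $|\mathcal F|\le N_I$.

Let $\hat\pi_i=\sup\{\pi:\phi_i(\pi)>0\}$, or $0$ if there is no such $\pi$. Number the users so that $\hat\pi_1\ge\dots\ge\hat\pi_I$. Suppose that $S\subsetneq T\subsetneq T'$ all belong to $\mathcal F$, and take $\pi\in J_T$. Then $F_T(\pi)<F_S(\pi)$ and $F_T(\pi)<F_{T'}(\pi)$. Hence some $i\in T\setminus S$ has $\phi_i(\pi)<0$, and some $j\in T'\setminus T$ has $\phi_j(\pi)>0$. Since $\phi_j$ is continuous and $\phi_j(1)\le0$, we get $\hat\pi_i\le\pi<\hat\pi_j$. Thus $j<i$.

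Now use the partition of all subsets into symmetric chains from \cite{dB}. It is built by induction. A chain $A_1\subset\dots\subset A_m$ for $I-1$ elements yields the chains
\begin{gather*}
A_1\subset\dots\subset A_m\subset A_m\cup\{I\},\\
A_1\cup\{I\}\subset\dots\subset A_{m-1}\cup\{I\},
\end{gather*}
the second being omitted if $m=1$. Along every chain, elements are added in increasing order. By the previous paragraph, no chain contains three members of $\mathcal F$.

A chain with one member consists of a $k$-set. Every longer chain contains a $k$-set and a $(k+1)$-set. Summing over the chains gives $|\mathcal F|\le\binom Ik+\binom I{k+1}$.

\subsection{Lower Bound}

Apply Lemma~\ref{lem:fold} with $r=2$ and $d=I$, so that each user is a group and distinct sets have distinct addresses. Let $\psi_i^-$ be the functions for set size $k$, and $\psi_i^+$ those for set size $k+1$. Extend them linearly to convex functions on $\mathbb R$. For a small $\delta>0$, let
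\begin{align*}
\phi_i(\pi)=\max\Big\{&\frac{1/2-\pi}{k}+\delta\psi_i^-(4\pi),\\
&\frac{1/2-\pi}{k+1}+\delta\psi_i^+(4\pi-3)\Big\}.
\end{align*}
Since $k\ge2$, Lemma~\ref{lem:conj} applies for small $\delta$. The first branch is the larger on $[0,1/4]$, and the second is the larger on $[3/4,1]$.

If $|S|=k$, then $F_S=1/2+\delta\sum_{i\in S}\psi_i^-(4\pi)$ on $[0,1/4]$. By Lemma~\ref{lem:fold}(c) and convexity, $F_S$ has minimum $1/2$, attained only at $t_S/4$. Likewise, if $|S|=k+1$, the minimum is $1/2$ and is attained only at $(3+t_S)/4$.

For small $\delta$, we have $F_S(0)<1/2$ if $|S|<k$, and $F_S(1)<1/2$ if $|S|>k+1$. So $V^*=1/2$, and every certificate contains the $N_I$ distinct minimizers just found. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:fine}}

By Theorem~\ref{th:prices}, the mechanism of Appendix~\ref{app:list} needs at most $N_I$ prices. Its overhead is $O(IN_I\log(I/\eps))$, which is the claimed upper bound.

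For the lower bound, apply Lemma~\ref{lem:tie} with $r=2$, $d=I$, $k=\lfloor I/2\rfloor$ and $w_i=g=1/k$. Each $k$-set $S$ gives a column with the $k$ entries $\theta_{c(S),i}$, $i\in S$. Set all other $\theta_{c,i}$ to zero. Sets of other sizes have value below $1/2$. So Lemma~\ref{lem:count} applies with $V_0=1/2$, $H=\binom Ik$, $n=k$ and
\[
\gamma=\frac{k\delta}{16}=\frac1{160k(16k)^I}.
\]
For $I\ge6$ we have $\gamma/(2e)\ge I^{-4I}\ge\sqrt\eps$. Hence (\ref{eq:count}) is at least
\[
\Big[\frac{k-1}2\binom Ik-2I\Big]\log_2\frac1\eps.
\]
The bracket is positive for $I\ge6$ and has order $\sqrt I\,2^I$. \hfill$\blacksquare$

\section{Proofs for Amplify-and-Forward Channels}

Put $q=(1+\Gamma_{sr})/\Gamma_{rd}$ and $p=q(1+\Gamma_{sd})/(1+\Gamma_{sd}+\Gamma_{sr})$. Then
\begin{equation}\label{eq:pq}
R_c(x)-R_d=\ln\frac{x+p}{x+q}+\nu
\end{equation}
for a constant $\nu$, and the value at $x=0$ is $-\ln(1+\Gamma_{sd})$. Solving in turn for $\Gamma_{sd}$, $\Gamma_{sr}$ and $\Gamma_{rd}$ shows that positive channel states correspond smoothly and bijectively to triples $(p,q,\nu)$ with $0<p<q$ and $\ln(p/q)+\nu<0$. The function (\ref{eq:pq}) is strictly concave.

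\subsection{Proof of Proposition~\ref{pr:af}}

We show that the gain of every $u\in\U_1$ is a uniform limit of gains from the subclass. If $u(1)\le0$, take $U=0$. Otherwise choose $x_0\in[0,1]$ with $u(x_0)=0$.

Fix $\Gamma_{sr}=1$ and a small $\Gamma_{rd}$. Choose $\Gamma_{sd}\ge0$ with
\[
(1+\Gamma_{sd})\ln(1+\Gamma_{sd})=x_0\Gamma_{rd}/2.
\]
This says that $(R_d-R_c(0))/R_c'(0)=x_0$. Put $U(R)=u\big((R-R_c(0))/R_c'(0)\big)$, extended to a concave nondecreasing function. Then $U(R_d)=0$, and (\ref{eq:af}) becomes $u\circ\rho$, where $\rho(0)=0$ and
\[
\rho'(x)=\frac{pq}{(x+p)(x+q)}.
\]
Thus $u\circ\rho\in\U_1$. As $\Gamma_{rd}\to0$, both $p$ and $q$ tend to infinity, so $u\circ\rho\to u$ uniformly.

Now let each user in $\U_1$ act as a member of the subclass whose gain is within $\eps/(2I)$ of its own. This turns the given mechanism into a $2\eps$-efficient one on $\U_1$ with the same messages. \hfill$\blacksquare$

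\subsection{Proof of Theorem~\ref{th:af}}

On a compact set of channel states, (\ref{eq:pq}) is Lipschitz in the state, uniformly in $x$. Quantizing each SNR with mesh proportional to $\eps/I$ gives the upper bound. For the lower bound, we build a four-way tie and then perturb it.

\emph{Small users.} Put $n=I-4$ and $(\pi_1,\dots,\pi_4)=(0.3,0.4,0.5,0.7)$. Take $n$ identical users with $q=1/(100n)$ and $p=q/(1+q)$. Their utility $u$ satisfies
\[
u'(0)=1,\quad u'(x)\le\frac{q^2}{(x+q)^2},\quad u(x)-u(0)\le q.
\]
The demands $\xi_j$ defined by $u'(\xi_j)=\pi_j$ are therefore distinct and lie in $(0,q]$. Choose $\nu$ so that the surplus satisfies $\phi(0.6)=0$. Then $u(0)<0$, $\phi(\pi_j)>0$ for $j\le3$, and $\phi(\pi_4)<0$. The small users together gain at most $0.01$.

\emph{Large users.} For $j\le3$, put $z_j=1-n\xi_j$ and $y_j=0.1-nu(\xi_j)$. Put $z_4=1$ and $y_4=0.1$. Then $z_j\ge0.99$ and $y_j\le0.1$. Choose $p_j\in(0,1/\pi_j-z_j)$, define $q_j$ by
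\[
\frac1{z_j+q_j}=\frac1{z_j+p_j}-\pi_j,
\]
and choose $\nu_j$ so that $u_j(z_j)=y_j$. Then $u_j'(z_j)=\pi_j$, and so
\begin{equation}\label{eq:tan}
u_j(x)\le0.1+\pi_j(x-0.99).
\end{equation}
In particular $u_j(1/2)<0$. Hence $u_j(0)<0$, and these are valid AF users.

\emph{The tie.} For $j\le3$, let $S_j$ consist of large user $j$ and all small users. Let $S_4$ consist of large user $4$ alone. At price $\pi_j$ the demands of $S_j$ sum to $1$, so $V(S_j)=F_{S_j}(\pi_j)=0.1$.

Every other set has a smaller value. If its only large user is $j$, then $F_S(\pi_j)<F_{S_j}(\pi_j)$ by the signs of $\phi$. If it has no large user, its value is at most $0.01$. If it has $t\ge2$ large users, then (\ref{eq:tan}) bounds its value by
\[
0.1t+0.007-0.297(t-1)+0.01<0.
\]

\emph{Perturbation.} Let the triple $\vartheta_i=(p,q,\nu)$ of each small user range over a small closed ball $\mathcal B$ around the value above. For $\vartheta\in\mathcal B^n$, shift $\nu_1,\nu_2,\nu_3$ so that again $V(S_j)=0.1$ for all $j$. Call this profile $P(\vartheta)$, and let $\mathcal C$ be the compact set of channel states that occur.

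The maximizer defining $V(S_j)$ is unique. By the envelope theorem \cite{Danskin}, $V(S_j)$ is therefore a $C^1$ function of all the parameters. At the unperturbed profile, its gradient in $\vartheta_i$ is
\[
G_j=\Big(\frac1{\xi_j+p},\,-\frac1{\xi_j+q},\,1\Big)\quad(j\le3),\qquad G_4=0.
\]
The vectors $G_1,G_2,G_3$ are independent. Indeed, a vector orthogonal to all three gives a polynomial of degree at most two with the three roots $\xi_j$. This polynomial vanishes identically, and since $p\ne q$ the vector is zero.

Suppose that one message, with allocation $x$, is accepted at both $P(\vartheta)$ and $P(\vartheta')$. It is then accepted at every profile that mixes the users of these two. At such a profile, the set of users with positive gain has value at least $V^*-\eps$. For small $\mathcal B$ and $\eps$, continuity shows that this set is some $S_{j_0}$, and that $x_{j_0}>1/2$. The latter condition determines $j_0$ from $x$. So the same $j_0$ satisfies $V(S_{j_0})\ge V(S_j)-\eps$ for all $j$ at all mixed profiles.

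Fix a small user $i$ and put $\Delta=\vartheta_i'-\vartheta_i$. Replacing $\vartheta_i$ by $\vartheta_i'$ in $P(\vartheta)$ changes $V(S_j)$ by $G_j\cdot\Delta$. The reverse replacement in $P(\vartheta')$ changes it by $-G_j\cdot\Delta$. Both statements hold up to an error $\eta\|\Delta\|$, where $\eta\to0$ as $\mathcal B$ shrinks. Hence
\[
|(G_j-G_{j_0})\cdot\Delta|\le\eps+2\eta\|\Delta\|\qquad(j=1,\dots,4).
\]
Since $G_4=0$, we get $|G_j\cdot\Delta|\le2\eps+4\eta\|\Delta\|$ for all $j$. Fix $\mathcal B$ small enough, independently of $\eps$. Independence of $G_1,G_2,G_3$ then gives $\|\Delta\|=O(\eps)$.

Each message is thus accepted on a subset of $\mathcal B^n$ of diameter $O(\eps)$. Covering $\mathcal B^n$ takes $\Omega(\eps^{-3n})$ messages, and $3n=3I-12$. \hfill$\blacksquare$

\end{document}
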